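# Lock-Free External Search Trees: Nearly Linear Depth under Adversarially Scheduled Random Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far a scheduler can deform an unbalanced external binary search tree whose updates are drawn uniformly from $R$ keys. For search trees built by insertions alone, $P$ threads are known to add only $O(P)$ to the logarithmic average depth. We show that deletions allow depth of order $R/\log R$.

Suppose that an update is dropped when another update on its key is pending. Under the stationary workload with equally likely insertions and deletions, an online scheduler with 50 threads then keeps the average depth at $\Omega(R/\log R)$ for all but a $1/R$ fraction of the time, in the long run. If the insertion ratio instead rises to $1/2$ in predetermined phases, two threads reach this depth with high probability after polynomially many updates. In that setting, $O(\log R/\log\log R)$ threads suffice when no update is dropped.

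The order $R/\log R$ is optimal for up to $R^{1-\varepsilon}$ threads. From a random initial tree, the stationary construction necessarily takes time $\exp(\Omega(R/\log R))$.

## I. Introduction

An external binary search tree stores its keys in the leaves and uses its internal nodes only for routing. Its updates are local, which makes it a common basis for lock-free dictionaries [2], [3]. These trees are not rebalanced, so their performance rests on the randomness of the keys.

Atalar, Renaud-Goud and Tsigas [1] predict the throughput of such a tree under a memoryless and stationary workload. They count the nodes that an operation traverses and then assign a latency to each traversal. For the count, they apply the random permutation model to a tree that is updated indefinitely [1, Section VI-D]. With uniform keys and balanced updates, this gives $(2+o(1))\ln R$ nodes per operation, however the threads are interleaved. They also suggest handling a changing workload as a succession of stationary phases.

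We ask whether this estimate can be strengthened into a guarantee that holds for every scheduler, as lock-freedom itself does. Such a guarantee exists for insertions [4], [5]. With deletions we obtain the following results, where *conflict-free* means that an update is dropped if its key already has a pending update.

1. **Steady state (Theorem 1).** Under the balanced, stationary, conflict-free workload, an online scheduler with 50 threads maintains average depth $\Omega(R/\log R)$ in the long run. For all but a $1/R$ fraction of the time it delays nothing.
2. **Polynomial time (Theorem 2).** Under a phased workload with uniform keys, the same depth is reached in polynomial time. Two threads suffice if the workload is conflict-free, and $O(\log R/\log\log R)$ suffice otherwise.
3. **Optimality (Theorem 3).** With at most $R^{1-\varepsilon}$ threads, at any given time after about $R^2$ updates, the height is $O(R/\log R)$ with high probability. This holds even if the scheduler knows the future.
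4. **Warm-up (Theorem 4).** Under the balanced stationary workload, a random initial tree keeps expected average depth $O(P+\log R)$ for polynomial time, under every scheduler.

In the first two settings, the traversal count of [1] is therefore too small by a factor of order $R/\log^2R$. This does not contradict the measurements in [1], since our schedulers are adversarial and our executions are very long.

The constructions start from a simple observation: a scheduler can protect a subtree by delaying the deletion of its last key. Protection alone is insufficient, because a few threads cannot protect all subtrees at once, and a long path is destroyed much sooner than one appears by chance. We show that the scheduler can also *rebuild* the path by local steps, at a cost governed by the largest subtree hanging from it. It can then repair damage of every size faster than such damage occurs.

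After reviewing earlier work (Section II) and fixing the model (Section III), we develop the common tools in Section IV. Sections V and VI contain the two constructions, and Section VII contains the upper bounds.

## II. Related Work

The closest results concern concurrent insertions of $n$ distinct random keys into an ordinary search tree. Aspnes and Ruppert [4] let an adversary choose which of $P$ pending insertions takes effect next. They bound the expected average depth by $O(P+\log n)$ for comparison-based adversaries, and show that the expected height can be $\Omega(P\log(n/P))$. Giakkoupis and Woelfel [5] obtain average depth $2\ln n+O(P)$ against an adversary that sees the key values. Our adversary has the same power to choose among pending operations. We know of no earlier depth bound for it when the workload includes random deletions.

For sequential node-oriented trees, deletions are known to invalidate the random permutation model; see Jonassen and Knuth [6], Eppinger [7], and Culberson and Munro [8]. The degeneration studied in [7], [8] comes from an asymmetric rule that moves keys between nodes. In an external tree a routing key never moves, and our mechanism is different.

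Ellen et al. [9] bound the amortized cost of a lock-free tree by its height plus the contention. Our results show that a small contention can make the height term itself nearly linear.

Two general ideas are borrowed. Repairing larger faults on longer time scales is familiar from the work of Gács [10]. The count of monotone subsequences in Theorem 3 is the standard first-moment argument [11].

## III. Problem Statement

**Tree.** The key range is $[1..R]$. An internal node, or *router*, with key $s$ sends a search for $k$ to the left iff $k<s$.

- Insert($k$), for an absent key, replaces the leaf $\ell$ at which the search ends by a router with key $\max(k,\ell)$ and leaves $k$ and $\ell$. In an empty tree it creates a single leaf.
- Delete($k$), for a present key, removes the leaf and its parent, if any. The sibling takes the parent's place.

Other updates have no effect. Up to sentinel nodes, this is how the trees of [2], [3] behave.

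The *range* of a node is the interval of keys whose searches visit it. The *sides* of a router are the ranges of its children. A router with key $s$ is the node at which the searches for $s-1$ and $s$ separate. The update rules imply three facts:

- A router is younger than its ancestors and never gains an ancestor.
- Its sides never shrink, and it is removed exactly when one of them loses its last key.
- Its subtree gains leaves only through insertions.

The *depth* of $k\in[1..R]$ is the number of routers on its search path. We write $D_t$ for the average depth over $[1..R]$ at time $t$, and $H_t$ for the maximum.

**Workload.** Each key receives Insert requests at rate $q$ and Delete requests at rate $1-q$, as independent Poisson processes. Successive requests thus have independent uniform keys, and one time unit corresponds to $R$ requests on average. The *insertion ratio* $q\in(0,1/2]$ is a constant or a predetermined function of time. Searches do not change the tree and are omitted.

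**Scheduler.** A request is *pending* from its arrival until the scheduler lets it take effect. With $P$ threads, at most $P-1$ requests may be left pending between arrivals. A scheduler is *online* if it uses no information about future requests.

Our constructions stall a thread only before its first access to the tree, and otherwise run each operation alone. They therefore do not depend on how the tree is synchronized.

**Conflicts.** A request may arrive while another request on its key is pending. In the *conflict-free* workload it is dropped. In the *unrestricted* workload, which is the one generated in [1], it is kept. The two coincide when nothing is delayed.

Throughout, $R$ is sufficiently large and $u=C\ln R$, where $C$ is a sufficiently large absolute constant.

## IV. Framework

This section concerns the conflict-free workload with $2\le P\le 50$.

### A. Combs

A *comb* is a downward path of routers starting at the root, called the *spine*, together with a distinguished child of the last router. The ranges of the subtrees hanging from the spine partition $[1..R]$ into intervals, called *cells*. The cell of the distinguished child is the *tip*, and the other cells are *teeth*. If the spine is empty, the tip is the whole key range.

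**Lemma 1.** *The spine and the cells stay unchanged until some cell loses its last key. If a tooth does so, it is united with the adjacent cell in the direction of the tip. If the tip does so and the spine is nonempty, it is united with the tooth of the last spine router, and the union is the new tip. A comb with $N$ cells, each of length at least $R/(2N)$, has average depth at least $(N-1)/4$.*

*Proof.* An update that empties no cell acts inside the subtree of one cell. When a left tooth is emptied, its parent disappears. Searches for its keys then go left at each subsequent spine router, until they reach the next left tooth or the tip. Right teeth are symmetric, and an emptied tip is replaced by its sibling.

The keys in the tooth of the $i$-th spine router have depth at least $i$. Summing over $i<N$ gives the last claim. ∎

### B. Guarding

The scheduler *guards* a cell by holding any deletion that would remove its last key. It releases that deletion immediately after another key is inserted into the cell. All other requests take effect on arrival, unless they are dropped.

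A key is *live* if it is in the tree and no deletion of it is held. A set of keys is *dry* if it contains no live key. Guarding fails only when $P$ guarded cells are dry at the same time, which we call a *breach*.

The *weight* of a set $J$ of keys is
$$w(J)=|J|\ln\frac1{1-q},\qquad\text{so that}\qquad q|J|\le w(J)\le 2q|J|.$$
The tree is *stocked* if every interval $J$ of weight at least $u$ contains at least $0.999\,q|J|$ live keys. All our cells will have weight at least $u$, so nothing is held when the tree is stocked.

### C. Event Distributions

**Lemma 2.** *Consider an online scheduler that holds only deletions of present keys, fewer than 50 between arrivals. Let $\tau$ be a stopping time after which the insertion ratio is at least $q$, and define weights and stock using $q$. Conditionally on the past at $\tau$:*

*(a) Suppose that the tree is stocked at $\tau$. Let $J_1,\dots,J_r$ be disjoint sets, each a disjoint union of intervals of weight at least $u$. For $T\ge1$, the probability that each $J_i$ is dry at some moment of $[\tau,\tau+T]$ is at most*
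$$\prod_{i=1}^r R^2\,T\,e^{-0.998\,w(J_i)}.$$

*(b) Whatever the state at $\tau$, for each fixed $t\ge10$ the tree is stocked at $\tau+t$ with probability at least $1-R^{-20}$.*

*Proof.* For a set $J$, put $\ell=|J|-50$. The number $X$ of live keys in $J$ increases at rate at least $q(\ell-X)$ and decreases at rate at most $(1-q)X$.

Take $\ell$ independent two-state chains that switch on at rate $q$ and off at rate $1-q$. Let $Y$ count those that are on, starting from $y=\min(X_\tau,\ell)$. We keep $Y\le X$ by the usual coupling: when $X=Y$, each upward jump of $Y$ is matched with one of $X$, and each downward jump of $X$ with one of $Y$.

A request changes the live count of only one of several disjoint sets. Their chains $Y$ therefore never jump together, and each jumps at its own prescribed rates. Hence they are independent.

For (b), $Y_t$ dominates a binomial variable of mean $\ell q(1-e^{-10})\ge0.9995\,q|J|$. By Chernoff's bound, an interval of weight at least $u$ violates the stock condition with probability $e^{-\Omega(u)}$. There are at most $R^2$ intervals.

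For (a), we have $y\ge0.999\,q|J|$, and so
$$
\begin{aligned}
\Pr[Y_t=0]&=(1-q)^\ell(1-e^{-t})^y\Big(1+\frac{qe^{-t}}{1-q}\Big)^{\ell-y}\\
&\le(1-q)^\ell\exp\Big(e^{-t}\,\frac{q\ell-y}{1-q}\Big)\le2^{50}e^{-0.998\,w(J)}.
\end{aligned}
$$
After reaching $0$, the chain stays there for time $1/R$ with probability at least $1/2$. The probability of reaching $0$ by time $T$ is thus at most
$$2R\int_0^{T+1}\Pr[Y_t=0]\,dt\le R^2Te^{-0.998w(J)}.$$
Independence gives the product. ∎

### D. Moves

Put $L=\ln R+11$. A *round* starts with a stocked tree. It ends after the first positive multiple of $L$ at which the tree is stocked again. By Lemma 2(b),
$$\Pr[\text{a round lasts more than }jL]\le R^{-20j}.\tag{1}$$

In a round, the scheduler may attempt one of two *moves*.

- To **merge** a cell $J$, it guards every cell except $J$. If $J$ loses its last key, the move is complete, and the united cell is guarded from then on.
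- To **split** the tip $J$ at $s$, where $s-1,s\in J$, it guards every cell. If the root of the tip's subtree is a router with key $s$ at the end of the round, it appends that router to the spine. It chooses one side as a new tooth and the other as the new tip.

In both cases the *cost* of the move is $w(J)$.

**Lemma 3.** *Let the insertion ratio be constant. Conditionally on the past, a round that attempts a move of cost $c$ completes the move or contains a breach with probability at least $R^{-8}e^{-c}$.*

*Proof.* Measure time from the start of the round. With probability
$$\big((1-q)(1-1/R)\big)^{|J|}\ge e^{-c}/4,$$
every key of $J$ receives a request before time $\ln R$, and its last such request is a Delete. Then $J$ is dry at time $\ln R$. Unless a breach has occurred, a merge has been completed by then.

For a split, in the absence of a breach, the tip's subtree is now a single leaf $k$ whose deletion is held. Consider the following further event:

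- the next three requests on $J$ arrive within one time unit and are Insert($s-1$), Insert($s$), Insert($s-1$);
- neither $s-1$ nor $s$ then receives a Delete before time $L$.

Since $q\ge1/R$, its probability is at least $\frac12(q/R)^3e^{-22}\ge R^{-7}$.

If $k\ne s-1$, the first request and the resulting release leave the single leaf $s-1$, and the second request creates the router $s$. If $k=s-1$, the first request is dropped, the second leaves the single leaf $s$, and the third creates the router $s$. This router remains the root of the tip's subtree until time $L$.

Conditionally on the past at time $\ln R$, the tree fails to be stocked at time $L$ with probability at most $R^{-20}$. The required probability is therefore at least $\frac14e^{-c}(R^{-7}-R^{-20})$. ∎

## V. Depth in the Steady State

**Theorem 1.** *Consider the conflict-free workload with $q=1/2$. There are an absolute constant $c>0$ and an online scheduler with 50 threads such that the following holds from every initial tree. Almost surely, the long-run fraction of time at which $D_t\ge cR/\log R$ and no request is pending is at least $1-1/R$.*

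The proof occupies this section. Divide the key range into $N=\Theta(R/\log R)$ consecutive *blocks*, each of $\lceil u/\ln2\rceil$ or $\lceil u/\ln 2\rceil+1$ keys. Every cell will be a union of blocks. Its *size* is its number of blocks, and the size of a move is that of the cell merged or split. A comb is *fine* if all its cells have size 1. By Lemma 1, a fine comb has average depth $\Omega(R/\log R)$.

Put $\sigma=e^u$, and let $Z$ be the number of blocks that are dry at some moment of a given round. Conditionally on the past,
$$\Pr[Z\ge z]\le R^{-20R}+\big(NR^3L\,\sigma^{-0.998}\big)^z\le\sigma^{-0.9z}\qquad(1\le z\le N).\tag{2}$$
This follows from (1), Lemma 2(a) with $T=RL$, and $\sigma^N\le2^R$.

By Lemma 3, a move of size $a$ is completed or interrupted by a breach within an expected number of rounds that is at most
$$R^8e^{a(u+2)}\le\sigma^{1.1a}.\tag{3}$$

### A. Repair Plan

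A move on a large cell is slow, and small cells would cause breaches in the meantime. The scheduler therefore gives up its small cells first, and recovers them afterwards.

**Lemma 4.** *A comb whose largest cell has size $G$ can be turned into a fine comb by at most $R^2$ moves. Each move can be assigned an integer level $g\ge1$ such that:*

*(a) before and after the move, all cell sizes lie in $[g,G+8g]$;*

*(b) the size of the move is at most $\min(18g,\,2G+6)$.*

*Proof.* We first coarsen the comb, in stages of levels $g=1,2,4,\dots$, for as long as $12g<G$. The invariant at the start of stage $g$ is that all sizes lie in $[g,G+4g]$.

On each side of the tip, repeatedly merge the tooth of size below $2g$ that is farthest from the tip. When no such tooth remains, merge the tip if its size is below $2g$. A tooth exists in that case, because $N\ge G>12g$.

A cell that receives a merge reaches size at least $2g$ and is not itself merged later in the stage. A tooth receives at most one merge from its outer side, since all teeth beyond it then have size at least $2g$. It receives at most one more, from the tip. Similarly, the tip receives at most one merge from each side. Every cell thus grows by less than $4g$. This proves (a), (b) and the invariant for $2g$.

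Coarsening stops at the least power of two $g$ with $12g\ge G$. Either $g=1$ or $6g<G$, so $6g\le G+6$.

We next define a *sweep* of level $h$, for a comb whose cells all have size at least $h$. Repeat the following until neither step applies:

- if the tip has size at least $2h$, split off a tooth of size $h$ on its right;
- otherwise, merge the tooth immediately to its left.

Then do the same with left and right exchanged. A sweep takes at most $4N$ moves. All sizes stay at least $h$, and they exceed the initial maximum by less than $2h$. At the end, every tooth has size $h$ and the tip has size in $[h,2h)$.

Perform sweeps of levels $g,g/2,\dots,1$. During the first, sizes are at most $G+6g\le\min(18g,2G+6)$. A later sweep of level $h$ starts with sizes below $4h$, so its sizes stay below $6h$. Both (a) and (b) hold throughout, and the last sweep produces a fine comb. ∎

### B. Recovery from a Breach

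At the first breach of a round, the scheduler abandons its move and guards all cells for the rest of the round. At each breach it must release one of 50 deletions, and so sacrifice a cell.

**Lemma 5.** *The sacrifices can be chosen online so that, from just before the first breach to the end of the round, the largest cell size increases by at most $3Z/50$.*

*Proof.* Mark all blocks of each cell sacrificed in the round. At most $Z$ blocks are ever marked. The unmarked blocks of a current cell all belong to one cell of the comb that preceded the first breach. It therefore suffices to keep at most $3Z/50$ marked blocks in each cell.

For each of the 50 dry cells $J$ at a breach, let $J^+$ be the cell with which it would be united. Sacrificing $J$ creates a cell with
$$\operatorname{size}(J)+\operatorname{marked}(J^+)$$
marked blocks. The first terms sum to at most $Z$. A cell has at most two neighbours, so the second terms sum to at most $2Z$. The scheduler chooses the $J$ that minimizes this expression. ∎

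### C. Repair Time vs. Failure Rate

*Proof of Theorem 1.* The scheduler waits until the tree is stocked, and starts from the comb with empty spine. Whenever the comb is fine, it only guards. Otherwise it follows the plan of Lemma 4, attempting each move until it is completed. After a round with a breach, it starts a new plan from the resulting comb.

Let $F(G)=\sigma^{2.2G}$, and consider a plan that starts with largest size $G$. By (3) and Lemma 4(b), its expected number of rounds is at most $R^2\sigma^{6.6}F(G)$.

Consider a round that attempts a move of level $g$. A breach requires $Z\ge50g$. By Lemmas 4(a) and 5, the next plan then starts with largest size $G'\le G+8g+3Z/50$. By (2), conditionally on the past,
$$
\mathbb E\big[F(G')\mathbf 1_{\text{breach}}\big]
\le F(G)\,\sigma^{17.6g}\sum_{z\ge50g}\sigma^{(0.132-0.9)z}
\le2F(G)\,\sigma^{-20.8g}.\tag{4}
$$
The move has size at most $18g$, so it is attempted in at most $\sigma^{19.8g}$ rounds in expectation.

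Sum (4) over all rounds of the plan. The expected value of $F$ at the start of the next plan, counted as zero if this plan succeeds, is at most $2R^2\sigma^{-1}F(G)\le F(G)/2$. Summing over successive plans, the expected number of rounds needed to reach a fine comb is at most
$$2R^2\sigma^{6.6}F(G).\tag{5}$$

Inequality (4) also applies, with $G=g=1$, to a round that starts from a fine comb. By (5), the expected number of repair rounds following such a round is at most
$$2R^2\sigma^{6.6}\cdot2\sigma^{2.2}\sigma^{-20.8}\le\sigma^{-1}.$$

At the starts of rounds, the tree, the comb and the remaining plan form a finite Markov chain. By (5), each recurrent class contains a state with a fine comb. By the last estimate, the stationary distribution of the class gives mass at most $\sigma^{-1}$ to states without a fine comb.

Call a round *quiet* if it starts from a fine comb and has $Z=0$. In a quiet round the comb stays fine and nothing is held. By (2), the stationary probability that a round is not quiet is at most $2\sigma^{-0.9}$.

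A round lasts at least $L$, and by (1) its duration has second moment at most $2L^2$. The ergodic theorem and the Cauchy–Schwarz inequality bound the long-run fraction of time outside quiet rounds by $2\sigma^{-0.45}\le1/R$. ∎

## VI. Instantiating the Framework with Two Threads

If the tree grows slowly, the scheduler can extend its comb as it goes and never needs to handle a heavy cell.

**Theorem 2.** *There are an absolute constant $c>0$, a time $t_0=R^{O(1)}$ and a nondecreasing step function $q(t)$, equal to $1/2$ from $t_0$ on, with the following property. From every initial tree, an online scheduler achieves*
$$\Pr\big[D_t\ge cR/\log R\ \text{ for all }t\in[t_0,2t_0]\big]\ge1-1/R$$
*using (a) two threads under the conflict-free workload, or (b) $O(\log R/\log\log R)$ threads under the unrestricted workload.*

Until the last step of the proof, the workload is conflict-free and $P=2$. The scheduler gives up if a breach occurs.

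### A. Safe Moves

Call a move of cost $c$ *safe* if $c\le171u$ and any two cells of the current comb have total weight at least $c+1.5u$.

**Lemma 6.** *From a stocked tree, at a constant insertion ratio, a safe move is completed without a breach by a round that ends within time $e^{c+u/2}$, with probability at least $1-R^{-10}$.*

*Proof.* By Lemma 3, completion or a breach occurs within $\lceil R^9e^c\rceil$ rounds, except with probability $e^{-R}$. By (1), all these rounds last at most $RL$, except with probability $e^{-R}$. Their total duration is then below $e^{c+u/2}$.

A breach requires the union of two cells of the initial comb to be dry. By Lemma 2(a), applied to each such union, this happens within the stated time with probability at most
$$R^4e^{c+u/2-0.998(c+1.5u)}\le R^4e^{-0.65u}.\qquad∎$$

### B. Adding a Cell

Let $Q_m$ denote a comb with $m$ cells, whose tip lies at one end of the key range and is $1.1$ times as long as each of its $m-1$ equal teeth. All cell boundaries below are rounded to integers. This changes a weight by $O(1)=o(u)$, which our inequalities absorb.

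**Lemma 7.** *Let $m\ge2$, and let the key range have weight $(100m+70)u$. Then $O(m)$ safe moves turn $Q_m$ into $Q_{m+1}$. Any two cells of the resulting comb have total weight at least $174u$.*

*Proof.* Measure weights in units of $u$. A *profile* $(x_1,\dots,x_j;\theta)$ describes a comb whose tip lies at one end and has weight $\theta$, and whose teeth have weights $x_i$ from left to right. Put $\mu=\min x_i$, $M=\max x_i$ and
$$\gamma=\min(\theta+\mu-M,\ 2\mu-M-\theta).$$
Call the profile *admissible* if $\gamma\ge2$ and $\theta+M\le170$. Since $\mu$ is concave and $M$ is convex, the admissible profiles form a convex set. They satisfy $2\le\theta\le\mu$.

A *pass* carries the tip to the opposite end. For each tooth in turn, it merges that tooth into the tip and splits off a new tooth of weight $x_i'$ behind the tip. Suppose that the initial profile is admissible and that $\sum_i|x_i-x_i'|\le0.1$. After each split, the tip's weight is within $0.1$ of $\theta$. Therefore:

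- a merge costs at most $M+0.1$, while any two cells weigh at least $\theta+\mu-0.2$;
- a split costs at most $\theta+M+0.2$, while any two cells weigh at least $2\mu-0.2$.

All these moves are safe. By convexity, we can follow the segment between two admissible profiles of equal total weight by successive passes. If the profiles are at $\ell_1$-distance $O(1)$, then $O(1)$ passes suffice.

Put
$$h_0=\frac{100m+70}{m+0.1}\in(100,129),\qquad h_1=\frac{100m+70}{m+1.1}\in(87.09,100).$$
Starting from $Q_m$, proceed as follows.

1. Split the tip to obtain $(h_0,\dots,h_0;h_0/10)$, with $m$ teeth.
2. Use passes to reach $(100,\dots,100;70)$.
3. Merge the tooth next to the tip, which then weighs 170. Split off two teeth of weight 68, keeping the tip at its end. Up to reflection, the profile is now $(68,68,100,\dots,100;34)$, with $m+1$ teeth.
4. Use passes to reach $(h_1,\dots,h_1;h_1/10)$.
5. Merge the tooth next to the tip, which gives $Q_{m+1}$.

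The four displayed profiles are admissible, with $\gamma=h_0/10$, $30$, $2$ and $h_1/10$. Both $h_0$ and $h_1$ are $100+O(1/m)$, so the distances in steps 2 and 4 are $O(1)$.

The split in step 1 and the merges in steps 3 and 5 satisfy the same bounds as the moves of a pass. The two splits in step 3 cost 170 and 102, while any two cells weigh at least 200 and 168 respectively. Hence every move is safe. Finally, $2h_1>174.1$. ∎

### C. The Execution

*Proof of Theorem 2.* Let $m^*=\Theta(R/\log R)$ be the largest $m$ with $(100m+70)u\le R\ln2$. In phase $m=1,\dots,m^*$, choose $q$ so that the key range has weight $(100m+70)u$. Phase 1 lasts $e^{160u}$, and each later phase lasts $e^{172u}$. The last one ends at a time $t_0\le Re^{172u}=R^{O(1)}$, after which $q=1/2$.

*First phase.* We build $Q_2$ while holding nothing. Let $A$ consist of the first nine tenths of the key range and $B$ of the rest. Up to rounding, their weights are $153u$ and $17u$. Let $s=\lceil11R/21\rceil$.

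Consider successive periods of length $L$. By the computation in Lemma 3, each has conditional probability at least $R^{-8}e^{-w(A)}$ of the following outcome: $A$ becomes empty, the keys $s-1$ and $s$ are the next to enter $A$ and stay present, and the period ends with a stocked tree.

While $A$ is empty, no router has its key in $A$. Inserting $s-1$ or keys of $B$ does not change this. The insertion of $s$ therefore creates a router $v$ with key $s$ whose range contains $A$. Except with probability $e^{-R}$, such a period ends within time $e^{154u}$.

The two parts into which $s$ divides $A$ each weigh more than $60u$. By Lemma 2(a), neither becomes empty in the next $e^{18u}$ time units, except with probability $R^{-10}$. So $v$ survives during that time. Except with probability $e^{-R}$, that time also contains a period in which $B$ becomes empty and which ends with a stocked tree.

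Every ancestor of $v$ has its right side inside $B$, so $v$ is then the root. Its two sides form $Q_2$, and the scheduler starts to guard them. A breach would require the whole key range to be dry. By Lemma 2(a), this has probability at most $R^{-10}$ up to 10 time units after the phase ends.

*Later phases.* Ten time units into phase $m\ge2$, the tree is stocked for the new ratio, except with probability $R^{-20}$. The scheduler then executes the moves of Lemma 7. By Lemma 6, they take total time $O(R)e^{171.5u}$, which fits within the phase.

It then guards $Q_{m+1}$ until the moves of the next phase begin, or until $2t_0$ if $m=m^*$. Lemma 2(a) applies across the phase boundary, because $q$ only increases. The probability of a breach during this wait is at most
$$R^4\cdot2Re^{172u}\cdot e^{-0.998\cdot174u}\le R^{-10}.$$

There are $O(R^2)$ moves and waits in all. With probability $1-O(R^{-8})$, the comb $Q_{m^*+1}$ is therefore present throughout $[t_0,2t_0]$. Lemma 1 gives (a).

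*Unrestricted workload.* Follow the same strategy, and treat the formerly dropped requests as follows. An Insert of the held key takes effect at once and changes nothing. A further Delete of that key is held and is released just after the first, so it also changes nothing. The tree evolves exactly as before.

At most one key is held at a time. A hold in a cell $J$ ends at rate $q(|J|-1)\ge\ln R$, while further deletions of its key arrive at rate at most 1. It thus collects $r$ further deletions with probability at most $(\ln R)^{-r}$.

The expected number of holds is at most $2Rt_0=R^{O(1)}$. For some $r=O(\log R/\log\log R)$, no hold collects that many, except with probability $R^{-2}$. This proves (b). ∎

## VII. Limits on the Scheduler

The results of this section hold for both workloads, even if the scheduler knows the whole stream of requests in advance.

### A. Maximum Depth

**Theorem 3.** *Fix $\varepsilon\in(0,1/2]$ and let $P\le R^{1-\varepsilon}$. For every initial tree, every ratio $q(\cdot)\le1/2$, every scheduler and every $t\ge R$, with probability at least $1-1/R$,*
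$$H_t=O\Big(\frac{R}{\varepsilon\log R}\Big).$$

*Proof.* Put $T=\lceil R^{\varepsilon/4}\rceil$, $\delta=1/\lceil R^{\varepsilon/2}\rceil$ and $g=\lfloor(\varepsilon/16)\ln R\rfloor$. Divide the window $[t-T,t]$ into slots of length $\delta$. Call a key *exceptional* if a request on it is pending at a slot boundary, or takes effect exactly there. The number of exceptional keys is at most
$$P(T/\delta+1)=O(R^{1-\varepsilon/4}).$$

Consider any search path at time $t$. Each of its routers has a side that the path does not enter, and these sides are disjoint. At most $R/g$ of them have length greater than $g$. We bound the remaining routers according to their age.

*(i) Routers created before the window.* In each of the $T$ unit intervals of the window, a key receives a Delete and no Insert with probability at least $(1-e^{-1/2})e^{-1/2}>e^{-2}$. A given run of $g$ consecutive keys all do so with probability at least $R^{-\varepsilon/8}$. Except with probability $R\exp(-R^{\varepsilon/8})$, this happens to every such run in some unit interval.

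At the end of that unit interval, only exceptional keys of the run can be in the tree. An old router's side contains a key of the tree throughout the window, and sides never shrink. A side of length at most $g$ at time $t$ therefore contains an exceptional key. By disjointness, there are $O(R^{1-\varepsilon/4})$ such routers on the path.

*(ii) Routers created within the window.* Let $v_1,\dots,v_r$ be those at which the path turns in one fixed direction, listed from the top. Their keys $s_1,\dots,s_r$ are strictly monotone, and they were created in this order.

For each $i<r$, one of $s_i,s_{i+1}$ was inserted between the creations of $v_i$ and $v_{i+1}$, inclusive. Indeed, $v_i$ was created with a newly inserted leaf and an older leaf. If $s_i$ is the new leaf, the claim holds. Otherwise $s_i$ is the older leaf. Then $s_{i+1}$ is a different leaf below $v_i$ when $v_{i+1}$ is created, so it was inserted at or after the creation of $v_i$.

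Taking $i=1,3,5,\dots$ gives $\lfloor r/2\rfloor$ monotone keys whose insertions took effect in order. For a key that is not exceptional, the insertion arrived in the slot in which it took effect. After discarding the exceptional keys, we therefore have a monotone sequence with Insert arrivals in nondecreasing slots.

The expected number of such sequences of length $j$ is at most
$$2\binom Rj\binom{j+T/\delta}{j}\delta^j\le2\Big(\frac{e^2R}{j}\Big(\delta+\frac Tj\Big)\Big)^j.$$
For $j=\lceil R^{1-\varepsilon/4}\rceil$ this is below $2^{-j}$. Outside an event of that probability, $r=O(R^{1-\varepsilon/4})$.

Both excluded events depend only on the requests. Outside them, every path has at most $R/g+O(R^{1-\varepsilon/4})$ routers. ∎

### B. Time to Degenerate

We now start from the random permutation model used in [1]; see also [12]. Each key is present independently with probability $1/2$ and has an independent uniform priority. Each present key except the smallest labels a router, and the routers are heap-ordered by priority. The routers form a random binary search tree, so $\mathbb E[H_0]=O(\log R)$ [13].

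**Theorem 4.** *From this initial tree, with $q=1/2$, every scheduler with $P$ threads satisfies*
$$\mathbb E[D_t]=O\big(P+\log(R+t)\big).$$

*Proof.* Let $d=\lceil C'(P+\ln(R+t))\rceil$ for a large constant $C'$. We may assume that $3d\le R$. Cut the key range into intervals of $d$ keys, ignoring any remainder.

For each interval and each integer $1\le i\le t$, count the keys that receive an Insert in $[i-1,i]$ and no Delete in $[i-1,i+1]$. For $i=0$, count the initially present keys that receive no Delete in $[0,1]$. Each count is binomial with mean at least $d/10$. By Chernoff's bound, all the counts exceed $2P$, except with probability $1/R$. That exception contributes at most 1 to $\mathbb E[D_t]$.

If a count exceeds $2P$, one of the counted keys has no request pending at time $i-1$ or $i$. That key is in the tree throughout $[i,i+1]$. Hence no interval is empty at any time up to $t$.

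Group the intervals into consecutive triples. Independently for each triple, with probability at least $1/4$, its initially present key of highest priority lies in the middle interval. Call such a key an *anchor*. When no interval is ever empty, an anchor labels a router whose sides contain the two outer intervals, and this router survives until $t$.

For a key $k$, let $a\le k<b$ be the nearest anchors, using $1$ or $R+1$ when one is missing. Then $\mathbb E[b-a]=O(d)$. A router on the path of $k$ whose key lies outside $[a,b]$ is an ancestor of one of these two anchors. Since routers never gain ancestors, the depth of $k$ is at most $2H_0+b-a+1$. Taking expectations and averaging over $k$ finishes the proof. ∎

## VIII. Conclusion

We have shown that the additive dependence of depth on the number of threads, known for random insertions, does not survive random deletions. For conflict-free updates, an online scheduler forces the optimal order $R/\log R$ with 50 threads in the steady state, and with two threads in polynomial time under a phased workload. An extension of the estimate in [1] to these settings must therefore restrict the scheduler. From a random tree and under the balanced stationary workload, the depth does remain $O(P+\log R)$ in expectation for polynomial time.

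Two questions remain. Theorem 1 uses conflict-freeness, because each repeated deletion of a held key would otherwise occupy another thread; we have not determined the steady-state depth under the unrestricted workload. We have also not optimized the constant 50, and do not know whether two threads suffice in the steady state.
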